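\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\low}{s_{\mathrm{low}}}
\newcommand{\dec}{s_{\mathrm{dec}}}

\title{How Many Bellman Updates Does a Wasserstein\\ Distributionally Robust MDP Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for Wasserstein distributionally robust MDPs have made each Bellman update cheap, but their bounds on the number of updates are at least linear in the horizon $H=1/(1-\lambda)$. We show how far this number can be reduced in the model of Grand-Cl\'ement and Kroer, where all states share one radius and transitions are not restricted to the nominal support. Consider costs in $[0,1]$, the metric $\ell_q$, a type $p=1$ or $p\ge q$, and a radius equal to $\delta$ times the diameter of the set of kernels. An $\epsilon$-optimal policy can be computed with $O(\delta^{-1}(H/\epsilon)^{1/2})$ updates for $\ell_1$ and $O(\delta^{-1}\log(2H/\epsilon))$ updates for $\ell_\infty$. For every finite $q$, $\tilde O(\delta^{-1}(H/\epsilon)^{1/(q+1)})$ \emph{split} updates suffice; these value the transported mass by a second vector. The exponent for $\ell_2$ is thus $1/3$. We prove matching lower bounds, capped at $H$, for all randomized algorithms that access the kernels through split updates of any prescribed positive accuracy. The lower bounds use polynomially many states and kernels, an even number of actions, $1/H\le\delta\le 1/8$ and small $\epsilon/H$.
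\end{abstract}

\section{Introduction}
In a Wasserstein distributionally robust MDP (DR-MDP), the decision maker has $N$ sampled transition kernels and guards against every distribution of kernels that is close to the sample \cite{Yang}. Grand-Cl\'ement and Kroer \cite{GK} solve such problems for the metrics $\ell_1,\ell_2$ and $\ell_\infty$ by a first-order method that runs in epochs, each of which approximates one Bellman update. Their bounds treat the discount factor $\lambda$ as a constant and are of nearly the same order for the three metrics. Yu et al.\ \cite{Yu} later computed the updates in time quasi-linear in the numbers of states and actions.

This leaves the \emph{number} of updates. The analyses above use the fact that the Bellman operator is a $\lambda$-contraction, which gives about $H=1/(1-\lambda)$ updates. For nominal MDPs this cannot be improved by methods that stay in the span of their past updates \cite{GG,LR23}. Since robust problems are usually harder than nominal ones, one might expect the same barrier for DR-MDPs.

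We show that a Wasserstein ball of fixed radius removes the barrier, and that the metric determines the new rate.

\medskip\noindent\textbf{Our contributions}

\noindent\textit{Algorithms that are sublinear in the horizon.} Let costs lie in $[0,1]$, and let $\delta$ be the common radius divided by the diameter of the set of kernels. Table \ref{tab} gives our bounds, which cover all six combinations of metric and type in \cite{GK}. They do not depend on $N$ and make no ergodicity assumption. The first three rows use value iteration (VI), followed by anchored VI when $q<\infty$. The last two rows use \emph{split} updates, in which the mass moved by the adversary is valued by a second vector. These let us isolate $O(\log S)$ slowly converging quantities and solve for them separately.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Metric & Updates & Upper bound & Lower bound\\
\midrule
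$\ell_\infty$ & ordinary & $O(\delta^{-1}\log(2H/\epsilon))$ & $\Omega(\delta^{-1}\log(H/\epsilon))$\\
$\ell_1$ & ordinary & $O(\delta^{-1}(H/\epsilon)^{1/2})$ & $\Omega(\min\{H,\delta^{-1}(H/\epsilon)^{1/2}\})$\\
$\ell_2$ & ordinary & $O(\delta^{-3/2}(H/\epsilon)^{1/2})$ & $\Omega(\min\{H,\delta^{-1}(H/\epsilon)^{1/3}\})$\\
$\ell_2$ & split & $\tilde O(\delta^{-1}(H/\epsilon)^{1/3})$ & $\Omega(\min\{H,\delta^{-1}(H/\epsilon)^{1/3}\})$\\
$\ell_q$, $q<\infty$ & split & $\tilde O(\delta^{-1}(H/\epsilon)^{1/(q+1)})$ & $\Omega(\min\{H,\delta^{-1}(H/\epsilon)^{1/(q+1)}\})$\\
\bottomrule
\end{tabular}
\caption{Number of updates needed for an $\epsilon$-optimal policy. The upper bounds assume $p=1$ or $p\ge q$. The lower bounds assume inexact updates, large $S$ and $N$, even $A$, $1/H\le\delta\le1/8$ and small $\epsilon/H$.}\label{tab}
\end{table}

\noindent\textit{Matching lower bounds.} The last column of Table \ref{tab} holds for every randomized algorithm that accesses the kernels through inexact split updates, with no span condition. It also bounds the number of epochs of the algorithm of \cite{GK} from a symmetric starting point, whatever the epoch lengths. When the minimum equals $H$, plain VI is optimal up to a logarithm. The hard instance uses a \emph{decoy} action. This action draws away most of the adversary's budget and leaves a long chain of states almost unperturbed.

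\medskip\noindent\textbf{Related works}

\noindent\textit{Faster robust Bellman updates.} The methods of \cite{GK,Yu,HPW} lower the cost of one update. Our results concern the outer loop, and any solver for ordinary updates can be used in the first three rows of Table \ref{tab}.

\noindent\textit{Span arguments and anchoring.} Shi et al.\ \cite{Shi} observe that a total-variation ball bounds the span of the value vector, because the adversary can always move mass to the worst state. Proposition \ref{prop:basic}(4) is the same observation. Seminorm contraction of robust operators is known under assumptions on the mixing of the chains \cite{XMA}. Halpern's anchored iteration \cite{Halpern,SS} has been applied to nominal \cite{LR23,LR25} and robust \cite{RAW} MDPs, and combined with plain VI in \cite{ZC}. A span bound and anchoring together give $O(\delta^{-1}H/\epsilon)$ updates, which is still linear in $H$. Our new ingredient is Proposition \ref{prop:gain}.

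\noindent\textit{Fixed points in low dimension.} Chen, Li and Yannakakis \cite{CLY} find approximate fixed points of $\ell_\infty$-nonexpansive maps with a number of evaluations that is polynomial in the dimension and logarithmic in the accuracy. Applied to the Bellman operator, this gives a bound that is logarithmic in $H$ but polynomial in $S$. We are interested in large state spaces, and we apply their theorem in dimension $O(\log S)$. Treating slow modes through aggregate variables is an old idea \cite{BC}.

\noindent\textit{Lower bounds.} Chains of states underlie the span-based bounds for nominal MDPs \cite{GG,LR23,LR25}. Revealing one random layer per round is a standard device in parallel optimization \cite{Nem,BS}. We use both. A plain chain gives only a logarithmic bound here, since the adversary damps it geometrically.

\medskip\noindent\textbf{Notation}
We write $e$ for the all-ones vector and $e_j$ for the $j$-th unit vector. Inequalities between vectors, or between a vector and a scalar, are entrywise. We let $\spn(v)=\max v-\min v$, and $\sigma_k(v)$ is the sum of the $k$ largest entries of $v$. For $r\in\R_+^N$, $\|r\|_{(p)}=(N^{-1}\sum_i r_i^p)^{1/p}$ and $\|r\|_{(\infty)}=\max_i r_i$. The notation $\tilde O$ hides logarithms of $S$, $H$ and $1/\epsilon$.

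\section{Distributionally Robust MDP}
There are $S\ge2$ states, $A$ actions, costs $c_{sa}\in[0,1]$ and a discount factor $\lambda\in(0,1)$. Each state $s$ has sampled kernels $\hat y_{1},\dots,\hat y_{N}\in\U=\Delta(S)^A$; we omit $s$ from their notation. For the metric $\ell_q$, the type $p$ and the radius $\theta$, the set of expected kernels of the Wasserstein ball is \cite{GK}
\[
\B_s=\Big\{\tfrac1N\textstyle\sum_i y_i \;\Big|\; y_i\in\U,\ \big\|(\|y_i-\hat y_i\|_q)_i\big\|_{(p)}\le\theta\Big\}.
\]
The diameter of $\U$ is $(2A)^{1/q}$, and we assume that
\[
\delta=\theta/(2A)^{1/q}\in(0,1].
\]
We call $p$ \emph{admissible} if $p=1$ or $p\ge q$. For a policy $x\in\Delta(A)^S$, let
\[
F^x(v)_s=\max_{y\in\B_s}\sum_a x_{sa}(c_{sa}+\lambda y_a^\top v),\qquad F(v)_s=\min_{x}F^x(v)_s .
\]
The fixed points of these operators are $v^x$ and $v^*$. A policy is \emph{$\epsilon$-optimal} if $v^x\le v^*+\epsilon$, and we always take $0<\epsilon\le H$. We use the classical stopping rule \cite[Section 6.6]{Put}:
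\begin{equation}\label{eq:cert}
F^x(v)\le F(v)+\alpha\quad\Longrightarrow\quad v^x-v^*\le H\big(\spn(F(v)-v)+\alpha\big).
\end{equation}
It follows from $v^x\le v+H\max(F^x(v)-v)$ and $v^*\ge v+H\min(F(v)-v)$.

\subsection{Split Bellman updates}
A \emph{move} at state $s$ is a family $z=(z^-_{ia},z^+_{ia})_{i,a}$ of vectors in $\R^S_+$ with $z^-_{ia}\le\hat y_{ia}$ and $e^\top z^+_{ia}=e^\top z^-_{ia}$. It removes the mass $z^-_{ia}$ and puts it back as $z^+_{ia}$. Its size on kernel $i$ is
\[
\rho_i(z)=(2A)^{-1/q}\,\|(z^-_{ia},z^+_{ia})_a\|_q\in[0,1].
\]
Let $\Z_s$ be the convex set of moves with $\|\rho(z)\|_{(p)}\le\delta$. For $v,u\in\R^S$, define
\begin{equation}\label{eq:G}
G^x(v,u)_s=\max_{z\in\Z_s}\sum_a x_{sa}\Big(c_{sa}+\frac\lambda N\sum_i\big[(\hat y_{ia}-z^-_{ia})^\top v+(z^+_{ia})^\top u\big]\Big),
\end{equation}
and $G(v,u)_s=\min_xG^x(v,u)_s$. We call $G(v,u)$ a \emph{split update}. By the minimax theorem, it is a convex program like the one in \cite[Appendix A]{GK}, with twice as many kernel variables. We say that $(v,u)$ is \emph{regular} if $\max u-1/\delta\le v\le\max u$.

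\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item $G^x(v,v)=F^x(v)$, so ordinary updates are split updates.
\item $G$ is nondecreasing in $(v,u)$, and $G(v+\alpha e,u+\alpha e)=G(v,u)+\lambda\alpha e$.
\item If $\sigma_k(u)\le\sigma_k(u')$ for all $k$, then $G(v,u)\le G(v,u')$. For $q=1$, $G$ depends on $u$ only through $\max u$.
\item If $(v,u)$ is regular, then $\spn(G(v,u))\le1/\delta$.
\end{enumerate}
\end{proposition}

\paragraph{Inexact updates.} On input $(v,u)$, a \emph{$\xi$-accurate update} returns a vector $\tilde v$ and a policy $x$ such that
\[
\|\tilde v-G(v,u)\|_\infty\le\xi(1+\|v\|_\infty),\qquad G^x(v,u)\le G(v,u)+\xi(1+\|v\|_\infty).
\]
One update covers all states. An algorithm knows the costs and all parameters, accesses the kernels only through such updates, and must succeed for every valid choice of answers. Our algorithms truncate each answer to $[0,H]^S$.

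\section{Faster Methods for Wasserstein DR-MDP}
Suppose that the values of the adversary's destinations increase. The next proposition shows that the update then increases at \emph{every} state. This common increase is what makes the span contract.

\begin{proposition}\label{prop:gain}
Let $p$ be admissible, $(v,u)$ regular, $u_j=\max u$ and $m\ge0$.
\begin{enumerate}
\item If $q<\infty$, then $G(v,u+me)\ge G(v,u)+\lambda\phi(m)$, where
\[\phi(m)=\tfrac12\,\delta m\,\min\{1,\delta m\}^{1/q}.\]
\item If $q=\infty$, then $G(v,u+me_j)\ge G(v,u)+\lambda\delta m$.
\item If $q=2$ and $m\le2/\delta$, then $G(v,u+me_j)\ge G(v,u)+\lambda\delta^3m^2/4$.
\end{enumerate}
\end{proposition}
Both propositions are proved in Appendix \ref{app:props}. For finite $q$ the increase is of higher order in $m$, so VI contracts quickly when it is far from the solution and slowly when it is close. We therefore finish with anchored steps.

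\begin{algorithm}[H]
\caption{Plain, then anchored, iteration of a map $\Phi$}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input} A number of steps $T$.
\STATE $v_0=0$, and $v_t=\Phi(v_{t-1})$ for $t=1,\dots,T$.
\STATE $w_0=v_T$, and $w_t=\frac2{t+2}w_0+\frac t{t+2}\Phi(w_{t-1})$ for $t=1,\dots,T$.
\STATE \textbf{Output} $w_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ordinary}
Let $p$ be admissible, and run Algorithm \ref{alg:1} with $\Phi=F$. The policy returned by one more update is $\epsilon$-optimal in each of the following cases:
\begin{itemize}
\item $q=\infty$ and $T=\lceil\delta^{-1}\log(4H/\epsilon)\rceil$, where we stop at $v_T$;
\item $q=1$ and $T=\lceil16\,\delta^{-1}\sqrt{H/\epsilon}\,\rceil$;
\item $q=2$ and $T=\lceil16\,\delta^{-3/2}\sqrt{H/\epsilon}\,\rceil$.
\end{itemize}
It suffices to use $\xi$-accurate updates with $\xi\le\epsilon/(108\,TH^2)$.
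\end{theorem}
The proof is in Appendix \ref{app:ordinary}.

\paragraph{Freezing the destinations.} For $q>1$ the adversary may spread its mass over many states, which is why part 3 of Proposition \ref{prop:gain} is weaker than part 1. To use part 1, we must hold all destinations partly fixed at once. By Proposition \ref{prop:basic}(3), only the sums $\sigma_k(u)$ matter, and it is enough to control one of them at each scale of $k$.

Fix an integer $b\ge2$ and let $K=\lfloor\log_bS\rfloor+1$. For $v\in\R^S$ and $\omega=(\omega_0,\dots,\omega_{K-1})$, set $a_0=0$ and
\begin{equation}\label{eq:a}
a_k=\sigma_k(v)+\frac kb\Big(\omega_j-\frac{\sigma_{b^j}(v)}{b^j}\Big)\qquad\text{for }b^j\le k<b^{j+1},\ k\le S.
\end{equation}
Let $\hat a$ be the least concave majorant of $a$ on $\{0,\dots,S\}$. Define $u_k=\hat a_k-\hat a_{k-1}$, and let $\bar v$ be the entrywise projection of $v$ onto $[u_1-1/\delta,\,u_1]$. We set
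\[
\Phi_\omega(v)=G(\bar v,u).
\]
The number $\omega_j$ is a guess for the average of the $b^j$ largest values. When all guesses are right, $u$ is a rearrangement of $v$.

\begin{algorithm}[H]
\caption{Split-update method for Wasserstein DR-MDP}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set $\zeta=\epsilon/(9H)$, $\tau=\zeta^{1/(q+1)}$ and $T=\lceil12\,b\,(\delta\tau)^{-1}\log(H/\zeta)\rceil$.
\STATE For $\omega\in[0,H]^K$, let $V(\omega)$ be the output of Algorithm \ref{alg:1} for $\Phi_\omega$, and let $\Psi(\omega)_j=\sigma_{b^j}(V(\omega))/b^j$.
\STATE Find an approximate fixed point $\omega$ of $\Psi$ by the method of \cite{CLY}.
\STATE \textbf{Output} the policy returned by an ordinary update at $V(\omega)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:split}
Let $q<\infty$ and let $p$ be admissible. Algorithm \ref{alg:2} with $b=2$ returns an $\epsilon$-optimal policy after
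\[
O\Big(\delta^{-1}(H/\epsilon)^{1/(q+1)}\,\log^2(S)\,\log^2(9H^2/\epsilon)\Big)
\]
split updates. It suffices to use $\xi$-accurate updates with $\xi\le\epsilon/(108\,TH^2)$, a bound that does not involve $S$ or $N$.
\end{theorem}
Appendix \ref{app:split} contains the proof and describes how line 3 handles inexact evaluations.

\begin{remark}[Work between updates]
Theorem \ref{th:split} counts updates, and the method of \cite{CLY} chooses its queries by brute force in dimension $K$. Our proof holds for every $b$ and every deterministic fixed-point method. One may instead keep $K$ bounded, with $b=O(S^{1/K})$, and use recursive bisection \cite{ShS}. This avoids brute force and replaces $\log^2S$ by $S^{1/K}$ times logarithmic factors.
\end{remark}

\section{Lower bound for Wasserstein balls}
\begin{theorem}\label{th:lower}
For each $q\in[1,\infty]$ there is $c_q>0$ with the following property. Let $p\in[1,\infty]$, let $A$ be even, and let $1/H\le\delta\le1/8$, $\epsilon\le c_qH$ and $\xi\in(0,1]$. Suppose that a randomized algorithm makes at most $T$ $\xi$-accurate split updates, and returns an $\epsilon$-optimal policy with probability at least $2/3$ on every instance with these parameters. Then
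\[
T\ge\begin{cases}c_q\min\{H,\ \delta^{-1}(H/\epsilon)^{1/(q+1)}\}&\text{if }q<\infty,\\[2pt] c_q\,\delta^{-1}\log(H/\epsilon)&\text{if }q=\infty.\end{cases}
\]
For fixed $q$, the hard instances have $S$ and $N$ polynomial in $H$, $1/\epsilon$ and $1/\xi$.
\end{theorem}

Taking $\xi$ as in Theorem \ref{th:split}, the factor $\log S$ is logarithmic in $H$ and $1/\epsilon$ on these instances. The two theorems therefore match in the same oracle model. The proof, in Appendix \ref{app:lower}, has three steps.
\begin{enumerate}
\item Two parallel chains of length about $T$ end in states whose values differ by $\eta$. Each chain state has a decoy action that leads, with probability of order $\delta$, to a very cheap state. The adversary must spend nearly all of its budget to cancel this transition. Only an $O((\delta\eta)^{1/q})$ fraction of the radius remains for the other action. Hence a difference $\eta\approx\delta^{-1}(\delta T)^{-q}$ survives along the whole chain.
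\item A decision state chooses between the two chains and is revisited about every $T$ periods. A wrong choice costs about $\eta H/T=H/(\delta T)^{q+1}$.
\item Each link of a chain is a random half of a large layer of states, with the sampled kernels pointing to its elements. An update reveals only one more layer.
\end{enumerate}

The algorithm of \cite{GK} reads the kernels directly, so Theorem \ref{th:lower} does not formally apply to it. The same instance nevertheless defeats it.

\begin{corollary}\label{cor:GK}
Start Algorithm 1 of \cite{GK}, with the Euclidean setup, from a nonzero constant value vector, the uniform policy and $y_i=\hat y_i$. Allow any epoch lengths, step sizes and averaging weights that are common to all states. Under the assumptions of Theorem \ref{th:lower} on $p,A,\delta$ and $\epsilon$, the number of epochs needed for an $\epsilon$-optimal policy obeys the same lower bound, even in exact arithmetic.
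\end{corollary}

\begin{remark}[What remains open]
For $\ell_2$ with ordinary updates only, we locate the exponent of $H/\epsilon$ in $[1/3,1/2]$ but do not determine it. Theorem \ref{th:lower} concerns updates of positive accuracy, and is not a lower bound on arithmetic operations.
\end{remark}

\appendix
\section{Proof of Propositions \ref{prop:basic} and \ref{prop:gain}}\label{app:props}
\paragraph{Proof of Proposition \ref{prop:basic}.}
(1) A move gives kernels $y_i=\hat y_i-z_i^-+z_i^+\in\U$. Since $|z^+-z^-|\le\max\{z^+,z^-\}$ entrywise, $\|y_i-\hat y_i\|_q\le(2A)^{1/q}\rho_i(z)$. Conversely, the positive and negative parts of $y_i-\hat y_i$ form a move for which equality holds.

(2) The vectors $\hat y_{ia}-z^-_{ia}$ and $z^+_{ia}$ are nonnegative, with total mass one.

(3) Permuting the entries of a row $z^+_{ia}$ preserves feasibility. We may thus replace $(z^+_{ia})^\top u$ in \eqref{eq:G} by the inner product of the two vectors sorted in decreasing order. This is a nonnegative combination of the $\sigma_k(u)$, with coefficients that depend only on $z^+_{ia}$. For $q=1$, concentrating $z^+_{ia}$ on a largest entry of $u$ preserves the norm.

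(4) Let $u_j=\max u$. Clearly $G(v,u)\le1+\lambda u_j$. The move $z^-_{ia}=\delta\hat y_{ia}$, $z^+_{ia}=\delta e_j$ is feasible, and gives $G(v,u)\ge\lambda(u_j-(1-\delta)/\delta)$. The two bounds differ by at most $1/\delta$. \qed

\paragraph{Proof of Proposition \ref{prop:gain}.}
It suffices to prove the inequalities for $G^x$ at a fixed state $s$. The part of \eqref{eq:G} that depends on $z$ is $\lambda$ times
\[
g(z,u)=\frac1N\sum_{i,a}x_{sa}\big[(z^+_{ia})^\top u-(z^-_{ia})^\top v\big].
\]
Let $g(u)=\max_{z\in\Z_s}g(z,u)$, let $z$ attain this maximum, and let $\mu=\frac1N\sum_{i,a}x_{sa}e^\top z^+_{ia}\le1$. By regularity, $0\le g(u)\le\mu/\delta$. We claim that
\begin{align}
g(u+me_j)&\ge(1-t^q)\,g(u)+t\delta m&&\text{for }q<\infty,\ t\in[0,1],\label{eq:claim}\\
g(u+me_j)&\ge g(u)+\delta m&&\text{for }q=\infty.\label{eq:claiminf}
\end{align}

We first choose numbers $\delta_i\in[0,1]$ with average $\delta$. If $p\ge q$, take $\delta_i=\delta$. Otherwise $p=1$, the $\rho_i(z)$ have average at most $\delta$, and we take $\delta_i\in[\rho_i(z),1]$. If $q<\infty$, multiply $z$ by $(1-t^q)^{1/q}$, which is at least $1-t^q$. If $q=\infty$, keep $z$ and set $t=1$.

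Next we modify each row $(i,a)$ that sends less than $t\delta_i$ to state $j$, until it sends exactly $t\delta_i$. We begin by redirecting to $j$ the mass that the row sends elsewhere. If this is not enough, we remove more mass from $\hat y_{ia}$ and send it to $j$. Call the resulting move $z'$. Neither operation decreases $g(\cdot,u)$, because $u\le u_j$ and $v\le u_j$.

It remains to check that $z'\in\Z_s$. If only the first operation is used, a single entry of the row increases, to $t\delta_i$. If the second is used, both $z'^-_{ia}$ and $z'^+_{ia}$ have $\ell_1$ norm $t\delta_i$. For $q<\infty$, the $q$-th power of the norm of the row grows by at most $2(t\delta_i)^q$ in both cases. Hence
\[
\rho_i(z')^q\le(1-t^q)\rho_i(z)^q+t^q\delta_i^q .
\]
If $p\ge q$, the triangle inequality for $\|\cdot\|_{(p/q)}$ gives $\|\rho(z')\|_{(p)}\le\delta$. Otherwise $p=1$ and $\rho_i(z')\le\delta_i$, which gives the same conclusion. For $q=\infty$ we have $\rho_i(z')\le\max\{\rho_i(z),\delta_i\}=\delta_i$. So $z'$ is feasible. Since $g(z',u+me_j)\ge g(z',u)+t\delta m$, the claim follows.

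Part 2 is \eqref{eq:claiminf}. For part 3, use \eqref{eq:claim} with $g(u)\le1/\delta$ and $t=\delta^2m/2\le1$. For part 1, let $D=g(u+me)-g(u)$. Keeping the move $z$ shows that $D\ge m\mu\ge\delta m\,g(u)$. Take $t=\min\{1,\delta m\}^{1/q}$, so that $t^qg(u)\le D$. Then \eqref{eq:claim} gives $D\ge t\delta m-D$, that is, $D\ge\phi(m)$. \qed

\section{Proof of Theorem \ref{th:ordinary}}\label{app:ordinary}
The following bound for anchored iteration is known \cite{SS}. We include a proof because we also need it for a seminorm.

\begin{lemma}\label{lem:halpern}
Let $\Phi$ be nonexpansive for a seminorm $\|\cdot\|$, with a fixed point $w^*$. Then line 3 of Algorithm \ref{alg:1} gives $\|\Phi(w_T)-w_T\|\le8\|w_0-w^*\|/(T+3)$.
\end{lemma}
\begin{proof}
Let $\beta_t=2/(t+2)$ and $D=2\|w_0-w^*\|$. By induction $\|w_t-w^*\|\le D/2$, so $\|\Phi(w_t)-w_0\|\le D$. Let $d_t=\|w_{t+1}-w_t\|$. Then $d_0\le D/3$, and
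\[
w_{t+1}-w_t=(\beta_t-\beta_{t+1})(\Phi(w_t)-w_0)+(1-\beta_t)(\Phi(w_t)-\Phi(w_{t-1}))
\]
gives $d_t\le\frac{2D}{(t+2)(t+3)}+\frac t{t+2}d_{t-1}$. By induction $d_t\le2D/(t+3)$. Finally, $\|\Phi(w_T)-w_T\|\le d_T+\beta_{T+1}D\le 4D/(T+3)$.
\end{proof}

\paragraph{Contraction of the span.} Let $\psi(m)$ be $\delta m$, $\delta^2m^2/4$ or $\delta^3m^2/4$, for $q=\infty$, $1$ or $2$ respectively. Suppose that $v'\le v$, that $\spn(v')\le1/\delta$, and that $m=\max v-\max v'\le2/\delta$. We claim that
\begin{equation}\label{eq:oneside}
F(v)\ge F(v')+\lambda\psi(m).
\end{equation}
Choose $j$ with $v_j=\max v$, and obtain $u$ from $v'$ by raising entry $j$ to $\max v'$. Then $(v',u)$ is regular and $u+me_j\le v$, so
\[
F(v)\ge G(v',u+me_j)\ge G(v',u)+\lambda\psi(m)\ge F(v')+\lambda\psi(m).
\]
For $q\in\{2,\infty\}$, the middle inequality is part 3 or part 2 of Proposition \ref{prop:gain}. For $q=1$ it follows from part 1, because $G(v',u+me_j)=G(v',u+me)$ and $\phi\ge\psi$ on $[0,2/\delta]$.

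Now let $v,v'$ have span at most $1/\delta$, and let $\eta=\spn(v-v')\le2/\delta$. After a shift, $v'\le v\le v'+\eta$. Let $m=\max v-\max v'\in[0,\eta]$. Applying \eqref{eq:oneside} to $v'\le v$ and to $v\le v'+\eta e$ gives
\[
\lambda\psi(m)\le F(v)-F(v')\le\lambda\big(\eta-\psi(\eta-m)\big).
\]
Since $\psi$ is convex,
\begin{equation}\label{eq:span}
\spn(F(v)-F(v'))\le\eta-2\psi(\eta/2).
\end{equation}

\paragraph{Exact updates.} By Proposition \ref{prop:basic}(4), all the $v_t$ and their limit $v^*$ have span at most $1/\delta$. For $q=\infty$, \eqref{eq:span} and $\spn(F(0))\le1$ give $\spn(F(v_T)-v_T)\le(1-\delta)^T$.

For $q=1$ let $\gamma=\delta^2/8$, and for $q=2$ let $\gamma=\delta^3/8$. Then $\eta_t=\spn(v_t-v^*)$ satisfies $\eta_{t+1}\le\eta_t-\gamma\eta_t^2$. So $1/\eta_t$ grows by at least $\gamma$ per step, and $\eta_T\le1/(\gamma T)$. Since $F$ is nonexpansive for $\spn$, Lemma \ref{lem:halpern} gives $\spn(F(w_T)-w_T)\le8/(\gamma T^2)$. In all three cases, the span of the residual is at most $\epsilon/(4H)$.

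\paragraph{Inexact updates.} Each update has error at most $2H\xi$, and $F$ is nonexpansive for $\|\cdot\|_\infty$. The computed output is therefore within $4TH\xi\le\epsilon/(27H)$ of the exact one. This adds at most $4\epsilon/(27H)$ to the span of the residual. We conclude by \eqref{eq:cert} with $\alpha=2H\xi\le\epsilon/(54H)$. \qed

\section{Proof of Theorem \ref{th:split}}\label{app:split}
We use the following result \cite[Corollary 1]{CLY}. Given evaluation access to a map $f:[0,1]^K\to[0,1]^K$ that is nonexpansive for $\|\cdot\|_\infty$, a deterministic algorithm finds $\omega$ with $\|f(\omega)-\omega\|_\infty\le\alpha$ after $O(K^2\log(1/\alpha))$ evaluations. All norms in this appendix are $\|\cdot\|_\infty$.

\paragraph{Properties of $\Phi_\omega$.} In \eqref{eq:a}, $k/b^{j+1}<1$. So $a_k$ is a nonnegative combination of the sorted entries of $v$, with total weight $k(1-1/b)$, and of $\omega_j$, with weight $k/b$. The vector $u$ is nonincreasing and $\sigma_k(u)=\hat a_k$. It follows that every $\sigma_k(u)$ is nondecreasing in $(v,\omega)$, and so is $\bar v$. Adding $\alpha e$ to $v$ and $\alpha' e$ to $\omega$ adds $((1-1/b)\alpha+\alpha'/b)e$ to $u$.

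By Proposition \ref{prop:basic}, $\Phi_\omega(v)$ is nondecreasing in $(v,\omega)$, and it increases by $\lambda\alpha e$ when both arguments increase by $\alpha e$. It is therefore jointly $\lambda$-Lipschitz. Evaluating it at constant vectors shows that it maps $[0,H]^S\times[0,H]^K$ into $[0,H]^S$. On this domain $u_1=\max_ka_k/k\in[0,H]$, so $\bar v\in[0,H]^S$.

Let $\eta\ge0$, and let $(\bar v,u)$ and $(\bar v',u')$ be the inputs of $G$ in $\Phi_\omega(v)$ and $\Phi_\omega(v+\eta e)$. Then $u'+(\eta/b)e=u+\eta e$ and $\bar v'\le\bar v+\eta$. The pair $(\bar v',u')$ is regular, so Proposition \ref{prop:gain}(1) gives
\[
\Phi_\omega(v+\eta e)+\lambda\phi(\eta/b)\le G(\bar v',u'+(\eta/b)e)\le G(\bar v+\eta e,u+\eta e)=\Phi_\omega(v)+\lambda\eta.
\]
By monotonicity, any two vectors $v,v'$ at distance $\eta$ satisfy
\begin{equation}\label{eq:weak}
\|\Phi_\omega(v)-\Phi_\omega(v')\|\le\eta-\phi(\eta/b).
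\end{equation}

\paragraph{The inner iteration.} Let $\eta_0=b\tau^q/\delta\ge\zeta$. For $\eta\ge\eta_0$ we have $\phi(\eta/b)\ge\eta\,\delta\tau/(2b)$. The distance from $v_t$ to the fixed point of $\Phi_\omega$ starts at most at $H$ and never increases. By \eqref{eq:weak}, it shrinks by a factor $1-\delta\tau/(2b)$ as long as it exceeds $\eta_0$. It is thus at most $\eta_0$ after $T$ steps. Since $T\ge24b/(\delta\tau)$, Lemma \ref{lem:halpern} yields
\begin{equation}\label{eq:inner}
\|\Phi_\omega(V(\omega))-V(\omega)\|\le8\eta_0/T\le\tau^{q+1}/3=\zeta/3 .
\end{equation}
Here $V$ denotes the output with exact updates. By induction over the steps of Algorithm \ref{alg:1}, $V$ is nonexpansive in $\omega$. Hence $\Psi$ is a nonexpansive map of $[0,H]^K$ into itself. With inexact updates, $V(\omega)$ and $\Psi(\omega)$ are computed within $4TH\xi\le\zeta/3$.

\paragraph{The outer iteration.} We give the fixed-point algorithm answers that are exactly nonexpansive and within $\zeta/3$ of $\Psi$. Suppose that the answers $f^l$ at the earlier queries $\omega^l$ have these two properties. At a new query $\omega$, project coordinate $j$ of the computed value onto
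\[
I=[0,H]\cap\bigcap_l\big[f^l_j-\|\omega-\omega^l\|,\ f^l_j+\|\omega-\omega^l\|\big].
\]
The intervals defining $I$ intersect pairwise, and each of them meets $J=[\Psi(\omega)_j-\zeta/3,\Psi(\omega)_j+\zeta/3]$. So $I\cap J\ne\emptyset$, and projecting a point of $J$ onto $I$ keeps it in $J$. Both properties are preserved.

We treat the algorithm's output as one more query. Any finite set of such answers extends, coordinate by coordinate, to a nonexpansive map of the cube into itself. The guarantee of \cite{CLY} therefore applies, with absolute tolerance $\zeta/3$. After $O(K^2\log(H/\zeta))$ evaluations, each costing $2T$ updates, we have $\omega$ with $\|\Psi(\omega)-\omega\|\le2\zeta/3$. For $b=2$ this is the stated number of updates.

\paragraph{The returned policy.} Let $v=V(\omega)$ and $\omega'=\Psi(\omega)$. By \eqref{eq:inner} and the Lipschitz property, $\|\Phi_{\omega'}(v)-v\|\le\zeta$. For the pair $(v,\omega')$, equation \eqref{eq:a} reads $a_k=\sigma_k(v)$, so $u$ is a rearrangement of $v$. Thus
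\[
\Phi_{\omega'}(v)=G(\bar v,v),\qquad\bar v=\max\{v,\ \max v-1/\delta\}.
\]
Proposition \ref{prop:basic}(4) gives $\spn(v)\le1/\delta+2\zeta$. Hence $\|\bar v-v\|\le2\zeta$ and $\|F(v)-v\|\le3\zeta$. The computed vector is within $\zeta/3$ of $v$, so its residual has span at most $8\zeta$. The last update has error at most $\zeta$. By \eqref{eq:cert}, the policy is $9H\zeta$-optimal, and $9H\zeta=\epsilon$. \qed

\section{Proof of Theorem \ref{th:lower} and Corollary \ref{cor:GK}}\label{app:lower}
Let $T\ge0$ be the largest integer below the claimed bound. We construct instances on which $T$ updates do not suffice.

\paragraph{Parameters.} Split the actions into two groups of size $A/2$. Actions in the same group have the same costs and kernels. Let $R=2\delta$ if $q=1$, and $R=4^{1/q}\delta$ if $q>1$. Set
\[
\delta_0=2^{-1/q}R,\qquad W=\frac1{2(1-\lambda+\lambda\delta_0)}.
\]
Then $R\le4\delta\le1/2$ and $\delta\le\delta_0\le2\delta$. Since $1-\lambda\le\delta$, we also have $1/(6\delta)\le W\le1/(2\lambda\delta)$. For $w\ge0$ define
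\begin{equation}\label{eq:f}
f(w)=\lambda\min_{\substack{\beta,\beta',\ell\ge0\\ \|(\beta,\beta',\ell)\|_q\le R}}\max\big\{(1-\beta)w,\ (1-R-\beta')w+(R-\ell)W\big\}.
\end{equation}
The choice $(0,0,R)$ shows that $0\le f(w)\le w$. If $q<\infty$, let $\tau=1/(1+\delta T)$ and $\eta=W\tau^q/(2q)$. If $q=\infty$, let $\tau=1$ and $\eta=W$. We claim that
\begin{equation}\label{eq:survive}
f(w)\ge\lambda(1-R\tau)w\qquad\text{for }0\le w\le\eta.
\end{equation}
If $\beta\le R\tau$, the first term of the maximum gives this bound. Otherwise $q<\infty$ and $\ell\le R(1-\tau^q)^{1/q}\le R(1-\tau^q/q)$. Then $(R-\ell)W\ge2R\eta\ge2Rw$, and the second term is at least $w$.

Let $w_0=\eta$, $w_k=f(w_{k-1})$ and $\Lambda=\lambda(1-R)w_{T+1}\le W$.

\paragraph{States.} There are two states $\dec$ and $\low$, and layers $0,\dots,T+1$. Layers $0,\dots,T$ have $2n$ states each, and layer $T+1$ has two. Layer $k$ is split into equal halves $X_k^+$ and $X_k^-$. The split of layer $0$ is fixed. The other splits are uniformly random and independent.

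We take $N=2n$. For $k\le T$, let $j_k^\pm(1),\dots,j_k^\pm(N)$ list the elements of $X_k^\pm$ in increasing order, twice over. We choose $n\ge\max\{1,(20T^2/\xi)^2\}$ and, if $q>1$, large enough that $16H^2n^{1/q-1}\le\epsilon$. For fixed $q$, this gives $S$ and $N$ of the stated size.

\paragraph{Transitions and costs.} The cost of every action at state $s$ is $\frac12-r_s$. The table gives the $i$-th kernel, the number $r_s$, and a vector $w\ge0$ used in the analysis. Here $j=j_{k-1}^\pm(i)$, and $s_1,s_2$ are the two states of layer $T+1$.
\begin{center}
\begin{tabular}{lllll}
\toprule
State $s$ & Group 1 & Group 2 & $r_s$ & $w_s$\\
\midrule
$\dec$ & $e_{s_1}$ & $e_{s_2}$ & $0$ & $\Lambda$\\
$X_k^+$, $k\ge1$ & $e_j$ & $Re_{\low}+(1-R)e_j$ & $0$ & $w_k$\\
$X_k^-$, $k\ge1$ & $e_j$ & $Re_{\low}+(1-R)e_j$ & $0$ & $0$\\
$\low$ & $e_s$ & $e_s$ & $1/2$ & $W$\\
$X_0^+$ & $e_s$ & $e_s$ & $\eta/(2W)$ & $\eta$\\
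$X_0^-$ & \multicolumn{2}{l}{both: $(\delta_0+\delta)e_{\dec}+(1-\delta_0-\delta)e_s$} & $-\lambda\delta\Lambda$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All costs lie in $[0,1]$, and none depends on the random splits. At $\dec$, we call a group \emph{wrong} if it leads to $X_{T+1}^-$. Let $v^\circ=\frac H2e-w$. For every distribution $y$,
\begin{equation}\label{eq:gap}
c_{sa}+\lambda y^\top v^\circ-v^\circ_s=w_s-r_s-\lambda y^\top w.
\end{equation}

\paragraph{An upper bound on the optimal value.} We show that $F(v^\circ)\le v^\circ$, which implies $v^*\le v^\circ$. By the minimax theorem and \eqref{eq:gap}, it suffices to find, for each state and each feasible move, an action $a$ with $r_s+\lambda y_a^\top w\ge w_s$. Here $y$ is the average kernel after the move. As $w\ge0$, we may ignore the mass that is put back.

Each row has at most two nonzero entries. Average the amounts removed from these entries over the kernels and over the actions of each group. By convexity of the norm and $\frac1N\sum_i\rho_i\le\delta$, these averages form a vector of $\ell_q$ norm at most $R$. For $q=1$, this uses $\|z_i^+\|_1=\|z_i^-\|_1$. It is enough that one group satisfies the inequality on average, and there are three cases.
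\begin{itemize}
\item At $X_k^\pm$ with $k\ge1$, the averages are a triple $(\beta,\beta',\ell)$ as in \eqref{eq:f}. The better group obtains at least $f(w_{k-1})=w_k$ on $X_k^+$, and at least $0$ on $X_k^-$.
\item At $\dec$, the group leading to $X_{T+1}^+$ loses mass at most $R$, and obtains at least $\Lambda$.
\item At $\low$, $X_0^+$ and $X_0^-$, one group loses at most $2^{-1/q}R=\delta_0$ from the entry where $w$ may be positive. It obtains at least $\frac12+\lambda(1-\delta_0)W=W$, $\frac\eta{2W}+\lambda(1-\delta_0)\eta=\eta$ and $-\lambda\delta\Lambda+\lambda\delta\Lambda=0$, respectively.
\end{itemize}

\paragraph{The cost of a wrong decision.} Define a move $z^\circ$ that removes the following amounts from every kernel:
\begin{itemize}
\item at $X_k^\pm$ with $k\ge1$, a minimizing triple of \eqref{eq:f} for $f(w_{k-1})$ or $f(0)$, respectively;
\item at $\dec$, mass $R$ from the group that is not wrong;
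\item at $\low$ and $X_0^+$, mass $\delta_0$ from the self-loop of every action;
\item at $X_0^-$, mass $\delta_0$ from the transition to $\dec$ of every action.
\end{itemize}
The removed mass is spread uniformly over $X_0^-$, where $w=0$. Let $y^\circ$ be the resulting average kernel. For $y=y^\circ_{sa}$, the quantity \eqref{eq:gap} is nonnegative at every $(s,a)$, and it equals $\Lambda$ at the wrong actions of $\dec$.

Let $x$ be a policy with weight at least $1/2$ on the wrong group, and let $v^{x,y}$ be its value under a fixed kernel $y$. Then $v^{x,y^\circ}-v^\circ$ is the expected discounted sum of \eqref{eq:gap} along the trajectory. Let $\nu$ be the return time to $\dec$ under $(x,y^\circ)$. After leaving $\dec$, the trajectory spends at most $T+1$ periods in layers $k\ge1$. It then spends on average at most $1/\delta$ periods in $\{\low\}\cup X_0^+$, and $1/\delta$ periods in $X_0^-$. So
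\[
\E\nu\le T+2+2/\delta\le3(1+\delta T)/\delta.
\]
The expected discounted number of visits to $\dec$ is $1/(1-\E\lambda^\nu)\ge H/\E\nu$. Therefore
\[
v^{x,y^\circ}_{\dec}-v^\circ_{\dec}\ \ge\ \frac{\Lambda H\delta}{6(1+\delta T)}.
\]

We bound $\Lambda$ by \eqref{eq:survive}. For $q<\infty$ we have $T\le H$, so $\lambda^T\ge1/4$, and $(1-R\tau)^T\ge\exp(-2R\tau T)\ge\exp(-8)$. For $q=\infty$ we have $\lambda(1-R)\ge(1-\delta)^2\ge\exp(-4\delta)$. Hence, for a constant $c'>0$ that depends only on $q$,
\[
v^{x,y^\circ}_{\dec}-v^\circ_{\dec}\ \ge\ \begin{cases}c'H(1+\delta T)^{-(q+1)}&\text{if }q<\infty,\\ c'H\exp(-5\delta T)&\text{if }q=\infty.\end{cases}
\]
By the choice of $T$ and because $\epsilon\le c_qH$, the right-hand side is at least $3\epsilon$ when $c_q$ is small enough.

It remains to make $z^\circ$ feasible. For $q=1$ it already is. For $q>1$, the removed part contributes at most $\delta$ to $\rho_i(z^\circ)$. Each row puts back mass at most $2R\le8\delta$, spread over $n$ states. So $\rho_i(z^\circ)\le\delta(1+\kappa)$ with $\kappa=8n^{1/q-1}$, and $z^\circ/(1+\kappa)$ is feasible for every $p$. This scaling changes each row of $y^\circ$ by at most $2\kappa$ in $\ell_1$ norm. It thus changes the value of $x$ by at most $2\kappa H^2\le\epsilon$. In all cases,
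\begin{equation}\label{eq:wrong}
v^x_{\dec}\ge v^\circ_{\dec}+2\epsilon\ge v^*_{\dec}+2\epsilon .
\end{equation}

\paragraph{An update reveals one layer.} For a state in layer $k\ge1$, define its \emph{blind} kernels by replacing $j_{k-1}^\pm(i)$ with the $i$-th state of layer $k-1$. These kernels do not depend on any split. Fix a query $(v,u)$, and let $d_{k-1}(v)$ be the $1$-Wasserstein distance between the empirical distributions of the entries of $v$ on $X_{k-1}^+$ and on the whole layer $k-1$. Using $X_{k-1}^-$ gives the same distance.

An optimal coupling matches the $N$ true kernels with the $N$ blind ones. It induces a bijection between the feasible moves, which transfers each removal to the matched successor and keeps $z^+$ unchanged. Thus, for all $x$, the true and blind values of $G^x(v,u)_s$ differ by at most $d_{k-1}(v)$. In particular, the blind value and a blind optimal policy form a $\xi$-accurate answer at $s$ whenever
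\begin{equation}\label{eq:balanced}
d_{k-1}(v)\le\tfrac\xi2(1+\|v\|_\infty).
\end{equation}

Suppose that $v$ is independent of the split of layer $k-1$, with $2\le k\le T+1$. The distance $d_{k-1}(v)$ is the integral of the absolute difference of two distribution functions, over an interval of length $2\|v\|_\infty$. At each point, this difference is centered and has variance at most $1/(4n)$, as for any sample of size $n$ without replacement. So $\E[d_{k-1}(v)\mid v]\le\|v\|_\infty/\sqrt n$. By Markov's inequality, \eqref{eq:balanced} fails with probability at most $2/(\xi\sqrt n)$.

Now consider the experiment in which query $t$ is answered blindly in layers $k>t$ and exactly everywhere else. By induction, query $t$ depends only on the algorithm's coins and on the splits of layers $1,\dots,t-1$. A union bound over at most $T^2$ pairs $(t,k)$ shows that all blind answers are valid with probability at least $9/10$. On this event, the experiment coincides with a run against a legitimate oracle, namely the one that gives these answers when they are valid and exact answers otherwise.

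The output of the experiment is independent of the split of layer $T+1$. It therefore has weight at least $1/2$ on the wrong group with probability at least $1/2$. By \eqref{eq:wrong}, the algorithm fails with probability at least $1/2-1/10>1/3$, on average over the splits and hence for some fixed splits. This proves Theorem \ref{th:lower}. \qed

\paragraph{Proof of Corollary \ref{cor:GK}.}
Use the same instance, with any splits. In epoch $\ell$, the algorithm of \cite{GK} computes $v^{\ell+1}_s$ and the policy iterates at $s$ from the data of $s$ and the vectors $v^1,\dots,v^\ell$. Euclidean proximal steps have unique solutions. From the stated starting point, the computation therefore commutes with relabelings of successor states and of actions.

We show by induction that $v^\ell$ is constant on each layer $k\ge\ell-1$. This holds for $\ell=1$. Two states in a layer $k\ge\ell$ either have the same data, or their data differ by the permutation that exchanges $j_{k-1}^+(i)$ and $j_{k-1}^-(i)$. This permutation fixes $v^1,\dots,v^\ell$, so the two states receive the same value in $v^{\ell+1}$.

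It follows that $v^\ell_{s_1}=v^\ell_{s_2}$ during the first $T$ epochs. Every policy iterate at $\dec$ is then invariant under exchanging the two groups, and so is every weighted average of these iterates. The output has weight $1/2$ on the wrong group, and \eqref{eq:wrong} applies. \qed

\end{document}
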